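# Mixing Selection, Mutation and Acceptance Heuristics Can Provably be Necessary in Evolutionary Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection hyper-heuristic decides during a run which of several low-level heuristics to apply next. For the multi-objective evolutionary algorithm GSEMO, mixing two heuristics for one component is known to be much faster on some functions than using either alone. These results use a separate function for each component and prove lower bounds only for pure strategies. In this paper, we consider a pool of three selection mechanisms, $k+1$ mutation operators (for any fixed $k\ge2$) and two acceptance strategies. We construct one artificial bi-objective function on which every random mixture with constant positive probabilities finds the Pareto front in expected time $O(n^2\log^2 n)$. Every strategy over this pool that leaves out one heuristic needs time $2^{\Omega(n)}$ with overwhelming probability, even if it is adaptive and knows the function. We also show that a set of constant mixtures, all including bit-wise mutation and elitist acceptance, can be separated in this way from all other constant mixtures if and only if it is both $F_\sigma$ and $G_\delta$.

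## 1 Introduction

An evolutionary algorithm (EA) needs rules for choosing a parent, mutating it and accepting the offspring. A selection hyper-heuristic keeps a pool of such low-level heuristics and chooses among them online [4]. A basic theoretical question is how much can be lost by making the pool smaller.

Most running time analyses concern single-objective optimization. Lehre and Özcan [10] gave functions on which mixing mutation operators, or mixing acceptance criteria, is efficient while the individual heuristics are not. Lissovoi et al. [11] proved that a hyper-heuristic with $k$ mutation operators solves LeadingOnes faster than any unbiased (1+1) algorithm using a proper subset of them. When the subset contains one-bit mutation, the advantage is a constant factor. Further learning mechanisms were recently analyzed in [6,13]. Switching acceptance rules helps on multimodal functions [2,12], and switching algorithms gives an asymptotic gain on OneMax [1]. In an abstract model with problem-specific operators, Brandenberger et al. [3] constructed a problem that needs generation, mutation and recombination.

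For multi-objective optimization, the closest work is that of Qian, Tang and Zhou [14]. They mixed two heuristics for one component of GSEMO at a time, and obtained the following bounds on three different functions.

| Component | Mixing rule | Mixed strategy | Bound covering both pure strategies |
|---|---|---|---|
| selection | random, $p=1-n^{-3}$ | $O(n^6)$ | $2^{\Omega(n^{1/4})}$ |
| mutation | random, constant $0<p<1$ | $O(n^3)$ | infinite expectation |
| acceptance | depends on parent and offspring | $O(n^3)$ | $2^{\Omega(n^{1/24})}$ |

Their experiments suggest that random mixing fails on the acceptance example. Their results do not show whether untuned mixing can help in all three components, whether all the heuristics can be needed on one problem, or whether better control of a smaller pool can make up for a missing heuristic.

In this paper, we answer these questions for a pool of $k+6$ heuristics. For $k=2$, it consists of the six heuristics mixed in [14] and the default selection and mutation of GSEMO. We prove three results.

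- On a single bi-objective function, every strategy that omits one heuristic of the pool needs more than $e^{n/200}$ evaluations with probability $1-e^{-\Omega(n)}$. The strategy may use the remaining heuristics in any adaptive way (Theorem 1).
- On the same function, every random mixture with constant positive probabilities, including the uniform one, has expected running time $O(n^2\log^2 n)$ (Theorem 2).
- Among constant mixtures that include bit-wise mutation and elitist acceptance, we characterize the sets that can be efficient while all other constant mixtures need exponential time (Theorem 3).

Special cases improve the selection and acceptance rows of the table to $O(n^2\log^2n)$ against $2^{\Omega(n)}$, for every constant $0<p<1$. Our upper bounds need bit-wise mutation with positive probability, so they complement the mutation row and do not imply it. As in [14], the functions are built for the purpose. The results are asymptotic, and we make no claim about practical problem sizes.

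The construction builds on an established idea, in which the relative speed of two processes decides between an optimum and a trap. This idea was used for the frequency of local search by Sudholt [16] and for the mutation rate by Rajabi and Witt [15]; see also [8] on accepting ties and [9] on prescribing the best mutation rate. That decision-space fairness favors a solution walking on a plateau was observed by Friedrich et al. [7]. The topological argument in Theorem 3 is of the kind used by Dembo and Peres [5] in hypothesis testing. The new ingredients are tests that no adaptive strategy can pass with a heuristic missing, and an encoding whose moves are almost equally likely under all the mutation operators.

Section 2 gives the preliminaries. Section 3 defines the function, and Section 4 reduces a run to a sequence of small tests. Sections 5 and 6 analyze these tests. Sections 7 and 8 prove the theorems, and Section 9 concludes.

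## 2 Preliminaries

We maximize $f=(f_1,f_2):\{0,1\}^n\to\mathbb R^2$.

**Definition 1 (Domination).** A solution $x$ *weakly dominates* $y$ if $f_i(x)\ge f_i(y)$ for $i=1,2$. It *dominates* $y$ if, in addition, $f(x)\ne f(y)$. The *Pareto front* consists of the objective vectors of the solutions that no solution dominates.

The running time $T$ is the number of fitness evaluations until the population covers the Pareto front.

**Algorithm 1 (GSEMO with heuristic selection).** Start with $P=\{x\}$ for a uniformly random $x$, and repeat:

1. **[Selection]** Choose a selection mechanism and use it to pick $x\in P$.
2. **[Mutation]** Choose a mutation operator and use it to create $y$ from $x$.
3. **[Acceptance]** Choose an acceptance strategy. If it accepts $y$, remove the members of $P$ that $y$ weakly dominates, and insert $y$.

Fair selection [7,14] uses two counters. The counter $\gamma_1(x)$ is the number of offspring of the string $x$ since it entered $P$. The counter $\gamma_2(x)$ is the number of offspring of all solutions with objective vector $f(x)$. Both count every offspring, whichever mechanism picked the parent. If $y$ replaces a different string with the same objective vector, then $\gamma_1(y)=0$ and $\gamma_2$ is inherited. Accepting a copy of a member changes nothing. Note that $\gamma_1\le\gamma_2$.

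Fix $k\ge2$. The pool $H$ consists of the following heuristics.

- **Selection:** $un$ picks a uniformly random member. The fair mechanisms $ds$ and $os$ pick a member minimizing $\gamma_1$ and $\gamma_2$, respectively, with ties broken uniformly.
- **Mutation:** for $1\le r\le k$, $r$-bit mutation flips $r$ distinct uniformly random bits. Bit-wise mutation $bw$ flips each bit independently with probability $1/n$.
- **Acceptance:** elitist acceptance $el$ accepts $y$ unless a member dominates it. Strict acceptance $st$ accepts $y$ unless a member weakly dominates it.

**Definition 2 (Strategies).** A *strategy* is any randomized rule for the three choices in Algorithm 1. Each choice may depend on $n$, on $f$ and on everything that has happened before it. A *constant mixture* $\theta=(\theta_h)_{h\in H}$ makes all choices independently, using $h$ in its component with a probability $\theta_h$ that does not depend on $n$.

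In particular, a strategy may inspect the offspring before choosing the acceptance strategy. Let $\Theta$ be the compact set of constant mixtures, and let
$$\Theta_+=\{\theta\in\Theta:\theta_{bw}>0,\ \theta_{el}>0\}.$$

Throughout, $n$ is sufficiently large. Hidden constants and thresholds for $n$ may depend on $k$ and, in statements about a mixture $\theta$, on $\theta$. Bounds for arbitrary strategies are uniform over the strategies. We use the parameters
$$\lambda=n^{1/20},\quad \eta=\frac{\ln^2n}{\lambda},\quad \varepsilon=(\ln n)^{-1/4},\quad N=\lceil n\ln n\rceil,\quad d=\Big\lfloor\frac{n}{100\ln n}\Big\rfloor .$$
The content of a block of bits is identified with the set of positions of its 1-bits.

## 3 Constructing the Function

The function leads the algorithm through $4N$ short tests and stores a tally of their outcomes in the solution. The final tally decides whether the Pareto front is one bit or $d$ bits away. We split the positions into a work area $W$, three address blocks $X_0,X_1,X_2$, a block $Q$ of $d+1$ bits, and the remainder $Y$.

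**Registers.** Let $\beta_r=1/(e\,r!)$ for $1\le r\le k$, and let $\beta_{k+1}=1-\sum_{r\le k}\beta_r>0$. A *register of rate* $\rho$ consists of disjoint blocks $Z_1,\dots,Z_{k+1}$ with
$$|Z_r|=\big\lceil(e\,r!\,\beta_r\,\rho)^{1/r}\,n\big\rceil .$$
If each $Z_r$ contains $rv_r$ ones with $v_r$ an integer, the register has *value* $\sum_r v_r$. Otherwise it has no value. A *unit of size* $r$ is an $r$-element subset of $Z_r$. An *increment of size* $r$ is a mutation that flips one such unit from zeros to ones and flips nothing else.

The work area consists of seven registers, and has $o(n)$ bits. Its content is *valid* if all seven have values.

| Register | $g,\ c$ | $b$ | $t,\ u$ | $a$ | $z$ |
|---|---|---|---|---|---|
| Rate | $\lambda^{-5}$ | $\lambda^{-6}$ | $\lambda^{-7}$ | $\lambda^{-8}$ | $\lambda^{-9}$ |

**Tests.** There are four tests. Their *states* are the following valid contents of $W$, where unlisted registers are zero.

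| Type | Registers | Tests | Local vector |
|---|---|---|---|
| $G_j$, $0\le j<k$ | $g=j$ | all | $(j,j)$ |
| $I$ | $g=k$ | all | $(k,3n)$ |
| $A$ | $g=k,\ a=1$ | 1, 2 | $(k,3n)$ |
| $B_j$ | $g=k,\ a=1,\ b=j$ | 1 for $j\ge1$; 2 for $j\in\{1,2\}$ | $(n+j,n+j)$ |
| $C$ | $g=k,\ a=1,\ b\ge2,\ c\ge1$ | 1, 2 | $(3n,k)$ |
| $I'$ | $g=k,\ t=1$ | 4 | $(k,3n)$ |

We write $B$ for any $B_j$. The local vectors of $A$, $B$ and $C$ are pairwise incomparable.

An *exit* is obtained from a state in one of the following ways, which also determines its *outcome*.

- In any test, give $z$ the value 1. The outcome is $\bot$.
- In test $i\in\{1,2\}$, give $u$ the value 1 in a state of type $V\in\{A,B,C\}$. The outcome is $(i,V)$.
- In test 3, give $u$ the value 1 in a state of type $I$. The outcome is $(3,r)$, where $r$ is the number of ones in $u$.
- In test 4, give $u$ the value 1 in a state of type $V\in\{I,I'\}$. The outcome is $(4,V)$.

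**Stations.** Let $\mathcal O$ be the set of outcomes. A *station* is a vector $s\in\mathbb N_0^{\mathcal O}$ whose *depth* $|s|=\sum_os_o$ is at most $4N$. It is *final* if $|s|=4N$. A non-final station runs test number $1+(|s|\bmod4)$. We write $s+o$ for $s$ with coordinate $o$ increased by one.

Let $L=\Theta(n)$ be the largest power of two with $12|\mathcal O|L\le n/10$, and let $D=L/2$. Write each coordinate of $s$ with two digits in base $L$. Encode a digit $v\in\{0,1\}^{\log_2L}$ by the truth table of $w\mapsto\langle v,w\rangle\bmod2$, followed by its complement. The concatenation $\mathrm{code}(s)$ has the length of one address block. The truth tables of different digits differ in $D$ places, so
$$|\mathrm{code}(s)\setminus\mathrm{code}(s')|\ge D\qquad\text{for }s\ne s'. \tag{1}$$
The three address blocks take at most $n/10$ positions, and hence $Y$ has at least $0.8n$ positions.

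For non-final $s$, let $\Lambda(s,o)=\mathrm{code}(s+o)\setminus\mathrm{code}(s)$. This set has at least $D$ elements, all in the part that encodes coordinate $o$. Therefore
$$\Lambda(s,o)\cap\mathrm{code}(s+o')=\emptyset\qquad\text{for }o'\ne o. \tag{2}$$
Let $K(s,o)$ consist of the first $\lceil n/\lambda^3\rceil$ positions of $\Lambda(s,o)$.

**Pieces.** For a station $s$ of depth $i$, write $X^-,X,X^+$ for $X_{i-1},X_i,X_{i+1}$, with indices modulo 3. The *region* $R(s)$ is the union of the pieces below. In all of them, $X=\mathrm{code}(s)$ and $Q=Y=\emptyset$. The label $o$ ranges over the outcomes of the test of $s$, including $\bot$.

| Piece | Conditions | Rank | Defect |
|---|---|---|---|
| Erase$(s)$ | $X^-\ne\emptyset$; $X^+=W=\emptyset$ | $4i+2$ | $\lvert X^-\rvert$ |
| Test$(s)$ | $X^-=X^+=\emptyset$; $W$ is a state of the test of $s$ | $4i+3$ | – |
| Flag$(s,o)$ | $X^-=\emptyset$; $W$ is an exit of this test with outcome $o$; $X^+\subsetneq\Lambda(s,o)$; $X^+$ is empty or meets $K(s,o)$ | $4i+4$ | $\lvert\Lambda(s,o)\setminus X^+\rvert$ |
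| Move$(s,o)$ | $X^-=\emptyset$; $\Lambda(s,o)\subseteq X^+\subseteq\mathrm{code}(s+o)$; the defect is positive | $4i+5$ | $\lvert\mathrm{code}(s+o)\setminus X^+\rvert+\lvert W\rvert$ |

A final station has no Flag or Move pieces. Its Test piece is the single point $x_s$ with $W=\emptyset$, which has local vector $(0,0)$. Each final station is declared either *passing* or *failing*.

Let $x^\circ$ be the point of Erase$(0)$ whose block $X^-$ is full, and let $x^*$ be $x^\circ$ with $Y$ full. There are three more pieces.

- The *ramp* consists of the points that have $Y\ne\emptyset$ and agree with $x^\circ$ elsewhere. It has rank 1 and defect $|Y|$.
- The *goal* has rank $16N+4$. For each final $s$, it contains the points that agree with $x_s$ outside $Q$ and whose block $Q$ begins with a one if $s$ is passing, or with $d$ ones if $s$ is failing. The local vector is $(1,0)$ or $(0,1)$ according to the last bit of $Q$.
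- All remaining points have rank 0. Their defect is the Hamming distance to $x^*$.

The pieces of one region are disjoint by their definitions and (2). Different regions are disjoint by the proof of Lemma 1 below. A point with defect $j$ has local vector $(-j,-j)$.

**Definition 3 (TALLY).**
$$\mathrm{TALLY}(x)=5n\cdot\mathrm{rank}(x)\cdot(1,1)+\text{the local vector of }x .$$

A point dominates all points of lower rank. The Pareto front consists of the two goal vectors. Except at the Test and goal ranks, the population has one member.

It remains to choose the passing stations. Each heuristic $h$ has a *score* $\varphi_h:\mathcal O\to\mathbb R$ and a *target* $m_h(\theta)$. Here $\mathbf 1_o$ is the indicator of outcome $o$.

| $h$ | $\varphi_h$ | $m_h(\theta)$ |
|---|---|---|
| $un$ | $3\cdot\mathbf 1_{(1,A)}$ | $\theta_{un}$ |
| $ds$ | $\mathbf 1_{(1,C)}-\mathbf 1_{(1,A)}$ | $\theta_{ds}$ |
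| $os$ | $\mathbf 1_{(2,B)}-\mathbf 1_{(2,A)}$ | $\theta_{os}/2$ |
| $bw$ | $\mathbf 1_{(3,k+1)}/\beta_{k+1}$ | $\theta_{bw}$ |
| $r$-bit | $\mathbf 1_{(3,r)}-\beta_r\varphi_{bw}$ | $\theta_{r\text{-bit}}$ |
| $el$ | $\mathbf 1_{(4,I')}$ | $\theta_{el}/(1+\theta_{el})$ |
| $st$ | $\mathbf 1_{(4,I)}-\mathbf 1_{(4,I')}$ | $\theta_{st}/(1+\theta_{el})$ |

For a final station $s$, let $\Phi_h(s)=\frac1N\sum_os_o\varphi_h(o)$. For $H_0\subseteq H$, let $\mathrm{TALLY}_{H_0}$ be the function in which $s$ is passing if and only if $\Phi_h(s)>\varepsilon$ for all $h\in H_0$.

Theorem 1 shows that no heuristic of $H_0$ can be left out, and Theorem 2 shows that random mixing needs no tuning. The reason is that $\Phi_h$ estimates $m_h(\theta)$, or at least that much for $h=os$, while a strategy without $h$ cannot make $\Phi_h$ noticeably positive.

**Theorem 1.** *Let $h\in H_0\subseteq H$. On $\mathrm{TALLY}_{H_0}$, every strategy that never uses $h$ has running time greater than $e^{n/200}$ with probability at least $1-e^{-n/300}$.*

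**Theorem 2.** *Let $\theta\in\Theta_+$ satisfy $\theta_h>0$ for all $h\in H_0$. The expected running time of $\theta$ on $\mathrm{TALLY}_{H_0}$ is $O(n^2\log^2n)$.*

The choice $H_0=H$ gives one function that needs all $k+6$ heuristics. The selection setting of [14] is obtained with $H_0=\{ds,os\}$ and $\theta_{bw}=\theta_{el}=1$. The acceptance setting is obtained with $H_0=\{el,st\}$ and $\theta_{un}=\theta_{bw}=1$.

## 4 Reducing a Run to Tests

This section holds for any choice of passing stations. A *good start* is an initial solution within distance $0.6n$ of $x^*$. By Hoeffding's inequality, the start is good with probability at least $1-e^{-n/50}$.

In the *truncated run*, an offspring that differs from its parent in at least $D$ bits is replaced by a copy of the parent. This affects a given iteration with probability at most $\binom nDn^{-D}\le1/D!=e^{-\omega(n)}$.

The first lemma rules out shortcuts, and the second bounds the time spent on the intended route.

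**Lemma 1.** *In a truncated run with a good start, the regions visited are $R(s_0),R(s_1),\dots$, where $s_0=0$ and $s_{i+1}=s_i+o_i$ for some outcomes $o_i$. Each region is entered in its Erase piece, and $R(s+o)$ is entered from Flag$(s,o)$ or Move$(s,o)$. The first goal point, if it belongs to station $s$, is created from a parent in $R(s)$.*

*Proof.* Let $x\in R(s)$ and $y\in R(s')$ have distance less than $D$, with $s\ne s'$. By (1), the depths are not congruent modulo 3. After exchanging names if necessary, $|s'|\equiv|s|+1\pmod 3$. Name the blocks relative to $s$.

In $y$, the block $X^+$ holds $\mathrm{code}(s')$. In $x$, it is empty unless $x$ lies in some Flag$(s,o)$ or Move$(s,o)$, where it is a subset of $\mathrm{code}(s+o)$. By (1), $x$ lies in such a piece and $s'=s+o$. The block $X$ holds at least $D$ ones in $x$, so it is nonempty in $y$. Thus $y\in$ Erase$(s+o)$. No Flag or Move point has both $X^+=\mathrm{code}(s+o)$ and $W=\emptyset$, so $x\ne y$. Since the rank never decreases, this proves the claims about steps between regions.

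At rank 0, the distance to $x^*$ stays at most $0.6n$. Hence $Y$ holds at least $0.2n>D$ ones, and rank 0 can be left only for the ramp. A region point at distance less than $D$ from the ramp is also at distance less than $D$ from $x^\circ$. By the preceding argument it lies in $R(0)$, and its block $X^-$ is nonempty. So it lies in Erase$(0)$.

Finally, a ramp or region point has $Q=\emptyset$. If it is at distance less than $D$ from a goal point of $s$, it is at distance less than $D$ from $x_s$. As $x_s$ is in no Erase, Flag or Move piece, the point lies in $R(s)$. □

**Lemma 2.** *For $\theta\in\Theta_+$, the expected time to reach rank at least $16N+3$ is $O(n^2\log^2n)$, in both the actual and the truncated run. For every strategy, the expected number of bit-wise mutations at any one Flag rank is $O(n\log n)$.*

*Proof.* A point with defect $j$ is dominated by at least $j$ of its Hamming neighbors. The only exceptions are Flag points with $X^+=\emptyset$, which are dominated by at least one. Within a rank the defect never increases, and bit-wise mutation creates a given neighbor with probability at least $1/(en)$. Hence a rank with defects takes at most $en(1+\sum_{j\le n}1/j)$ bit-wise mutations in expectation.

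At a non-final Test rank, every member has a neighbor of higher rank, obtained by an increment of $z$ of size 1. So this rank is left in expected time $O(n)$. There are $O(N)$ ranks. □

The next lemma shows that the mutation operator hardly affects the speed of a register. This prevents a strategy from imitating a selection mechanism by giving some parents an ineffective operator. Let $\pi$ be the point mass at $r$ for $r$-bit mutation, and let $\pi(r)=\beta_r$ for bit-wise mutation.

**Lemma 3.** *Suppose the parent's work area is valid and has at most $\lambda^9\ln^2n$ ones. For every mutation operator:*

*(a) a given register of rate $\rho$ receives an increment of size $r$ with probability $\rho\,\pi(r)+O(\lambda^{-10})$;*

*(b) $W$ changes to another valid content with probability $O(\lambda^{-5})$, and does so other than by filling one unit with probability $O(\lambda^{-10})$.*

*Proof.* Let $\ell$ be the number of zeros in $Z_r$. Since $n=\lambda^{20}$, we have $(\ell/n)^r=e\,r!\,\beta_r\rho+O(\lambda^{-10})$. For $r$-bit and bit-wise mutation, the probabilities in (a) are, respectively,
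$$\frac{\binom\ell r}{\binom nr}=\Big(\frac\ell n\Big)^r+O\Big(\frac1n\Big),\qquad \binom\ell r\frac{(1-1/n)^{n-r}}{n^r}=\frac{(\ell/n)^r}{e\,r!}+O\Big(\frac1n\Big).$$
For the other operators the probability is zero. This proves (a).

We will use the following two bounds repeatedly:
$$\Pr(j\text{ given bits all flip})=O(n^{-j}),\qquad \sum_{U}n^{-|U|}=O(\rho). \tag{3}$$
The first holds for every operator, uniformly in $j$. In the second, $U$ ranges over the units of a register of rate $\rho$.

A change between valid contents either flips a 1-bit of $W$ or fills a disjoint union of units. The former has probability $O(\lambda^9\ln^2n/n)=O(\lambda^{-10})$. By (3), some unit is flipped with probability $O(\lambda^{-5})$, and two disjoint units are flipped with probability $O(\lambda^{-10})$. □

We now define the *ideal test*. It starts with one solution of some type $G_j$. Selection, acceptance and counters work as in Algorithm 1, and $A$, $B_j$ and $C$ are incomparable for all $j$. Conditionally on the past and the chosen operator, a register of rate $\rho$ receives an increment of size $r$ with probability exactly $\rho\,\pi(r)$. These events are disjoint, and if none occurs the offspring has no effect. An increment always creates a string not in the population, which is discarded unless it is a state or an exit. The test ends at the first exit. A strategy may use any side information under which these conditional probabilities hold.

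For $i<4N$, *round* $i$ is the part of the truncated run spent in $R(s_i)$. Its *outcome* $o_i$ is the label of the last Flag or Move piece it visits. We set $o_i=\bot$ if there is no such piece or the round never starts. For completed rounds this agrees with Lemma 1.

**Lemma 4.** *Condition on the history up to the start of a round. Up to total variation distance $O(\eta)$, the law of its outcome is a convex combination of the point mass at $\bot$ and the law of the outcome of the ideal test, played by a strategy that uses no additional heuristics. For $\theta\in\Theta_+$, it is within $O(\eta)$ of the law of the outcome of the ideal test played by $\theta$.*

*Proof.* We consider the three phases of a round.

*Arrival.* Let the parent in Erase$(s)$ have defect $j$. To leave this piece, its $j$ ones in $X^-$ must flip, so we may assume $j<D$. The new point is in Test$(s)$ or a Flag piece, since Move pieces are at distance at least $D$.

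By (3), any operator arrives with $W\ne\emptyset$ with probability $O(n^{-j}\lambda^{-5})$. Bit-wise mutation arrives at $G_0$ with probability at least $n^{-j}/e$. Summing this comparison over the iterations shows that a bit-wise arrival with $W\ne\emptyset$ has total probability $O(\lambda^{-5})$. For $\theta\in\Theta_+$ the comparison covers all operators, so the run arrives at $G_0$ with probability $1-O(\lambda^{-5})$.

For a general strategy, an arrival by $r$-bit mutation puts fewer than $k$ ones outside $X$. It therefore reaches a state of type $G_{j'}$ with $j'<k$, or a point of Flag$(s,\bot)$ with $|X^+|\le k$. If the run never arrives, the outcome is $\bot$.

*The test.* We couple the run with the ideal test for $\lceil\lambda^9\ln n\rceil$ iterations. Because of register $z$, the ideal test lasts longer with probability at most $1/n$. While the two processes agree, Lemma 3 applies and the population has at most three members. They can first disagree for four reasons.

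- The increment probabilities differ, by $O(\lambda^{-10})$.
- The work area changes to a valid content other than by filling one unit. This has probability $O(\lambda^{-10})$.
- A Flag point with $X^+\ne\emptyset$ is created. This needs a unit of $u$ or $z$ and a bit of some $K(s,o)$ to flip. By (3), it has probability $O(\lambda^{-7}\lambda^{-3})$.
- An increment recreates a member. This has probability $O(1/n)$.

A stepwise maximal coupling therefore fails with probability $O(\lambda^{-1}\ln n)$. After a failure, we continue the ideal test with $\theta$ or, for a general strategy, with any heuristics that it is allowed to use.

*Recording the outcome.* Suppose the run has entered Flag$(s,o)$ with $|X^+|\le k$ and $|W|\le\lambda^9\ln^2n$. By (2), the label can change only by a step between two Flag pieces. Such a step changes $W$ to another valid content and clears all current ones of $X^+$.

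While $|X^+|\le k$, every operator increases $|X^+|$ with probability $\Omega(\lambda^{-3})$, by flipping only zeros of $\Lambda(s,o)$, at least one of them in $K(s,o)$. This phase takes $O(\lambda^3)$ iterations in expectation. By Lemma 3(b), $W$ changes to another valid content during it with probability $O(\lambda^{-2})$.

Afterwards, a change of label needs at least $k+1\ge3$ given bits to flip. Only bit-wise mutation can do this, with probability at most $n^{-3}$ each time. By Lemma 2, the total probability is $O(n^{-2}\log n)$. □

We say that $h$ is *detected* if the ideal test to which $\varphi_h$ refers has the following two properties.

- **(D1)** Every strategy that never uses $h$ has $\mathbb E\varphi_h\le O(\eta)$.
- **(D2)** Every $\theta\in\Theta_+$ has $\mathbb E\varphi_h=m_h(\theta)\pm O(\eta)$. For $h=os$, we require only $\mathbb E\varphi_h\ge m_h(\theta)-O(\eta)$.

The next two sections concern only ideal tests, and show that every heuristic is detected.

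## 5 Detecting Selection Mechanisms

Tests 1 and 2 build a population of three solutions $A$, $B$ and $C$. The solution $C$ walks on a plateau, which keeps $\gamma_1(C)$ small and attracts $ds$. In test 1, $B$ keeps improving, which keeps $\gamma_2(B)$ small and attracts $os$. So only $un$ selects $A$ often.

In test 2, $B$ stops improving, and $ds$ and $un$ treat $A$ and $B$ alike. However, $A$ has inherited a large counter $\gamma_2$, so $os$ prefers $B$.

**Lemma 5.** *The mechanisms $un$, $ds$ and $os$ are detected.*

*Proof.* After the states $G_j$, both tests have three stages:

- the *waiting stage*, of length $\sigma_0$, is spent at $I$;
- the *set-up stage*, of length $\sigma$, lasts from the acceptance of $A$ until the first $C$ is created;
- the *main stage*, of length $\tau$, is the rest of the test.

An exit ends the current stage, and a stage that is not reached has length zero. Once accepted, $A$ is never replaced.

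*The set-up stage is short.* The solution $A$ is alone for at most $\lambda^6$ iterations in expectation. Let $N'$ count the selections of $B$ in this stage. One increment of $b$ followed by one of $c$ ends the stage, so $\mathbb EN'\le\lambda^6+\lambda^5$.

While $B$ is present, $un$ selects $A$ and $B$ equally often in expectation. A fair mechanism selects $A$ only if $\gamma_1(A)\le\gamma_2(B)\le N'$, and hence at most $N'+1$ times. Thus $\mathbb E\sigma=O(\lambda^6)$ for every strategy.

*Outcomes count selections.* Let $N_V^h$ be the number of iterations of the main stage in which mechanism $h$ selects type $V\in\{A,B,C\}$. Let $N_V=\sum_hN_V^h$. Each selection of $V$ produces the outcome of that type with probability $\lambda^{-7}$. So this outcome has probability
$$p_V=\lambda^{-7}\,\mathbb EN_V+O(1/\lambda), \tag{4}$$
where the error accounts for the set-up stage. Moreover,
$$\mathbb EN_A^{un}=\mathbb EN_B^{un}=\mathbb EN_C^{un}. \tag{5}$$

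Given any history up to the start of the main stage, $\tau$ is geometric with parameter $\lambda^{-7}+\lambda^{-9}$. Hence $\mathbb E\tau\le\lambda^7$ and $\mathbb E\tau^2\le2\lambda^{14}$.

For $\theta\in\Theta_+$, the time before the set-up stage has expectation $O(\lambda^8)$, and only $z$ can end the test during it. The main stage is thus reached with probability $1-O(1/\lambda)$, and
$$\sum_V\mathbb EN_V^h=\theta_h\,\mathbb E\tau=\theta_h\lambda^7-O(\lambda^6). \tag{6}$$

*Two counters stay small.* Suppose each selection of a type resets one of its counters with conditional probability at least $p$. For the counter to reach $\ell$, there must be $\ell$ successive selections of this type without a reset. A union bound over the first of them bounds the probability by $\mathbb E[\sigma+\tau](1-p)^\ell$. Hence each of the following holds with probability $1-n^{-\omega(1)}$.

- In test 1, for every strategy, $\gamma_2(B)\le\lambda^6\ln^2n$ throughout. Here $p=\lambda^{-6}$.
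- In both tests, for $\theta\in\Theta_+$, $\gamma_1(C)\le\lambda^5\ln^2n$ throughout. Here $p=\theta_{el}\lambda^{-5}$.

All counts $N_V^h$ are at most $\tau$. By the Cauchy–Schwarz inequality, the exceptional events contribute $o(1)$ to their expectations.

The counters $\gamma_1(A)$ and $\gamma_2(C)$ are never reset. A fair selection of $A$ needs $\gamma_1(A)\le\gamma_2(B)$, and a selection of $C$ by $os$ needs $\gamma_2(C)\le\gamma_2(B)$. So in test 1, every strategy has
$$\mathbb E\big[N_A^{ds}+N_A^{os}+N_C^{os}\big]=O(\eta\lambda^7). \tag{7}$$

Let $J$ count the replacements of $B$ in the main stage. Each needs an increment of $b$, so $\mathbb EJ\le\lambda^{-6}\,\mathbb E\tau\le\lambda$. Under the bound on $\gamma_1(C)$, $ds$ selects $A$, and each successive solution of type $B$, at most $\lambda^5\ln^2n+1$ times. So in both tests, every $\theta\in\Theta_+$ has
$$\mathbb E\big[N_A^{ds}+N_B^{ds}\big]\le(\lambda+2)(\lambda^5\ln^2n+1)+o(1)=O(\eta\lambda^7). \tag{8}$$

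*Test 1.* By (4), (5) and (7), every strategy has
$$\mathbb E\varphi_{un}=\lambda^{-7}\sum_V\mathbb EN_V^{un}\pm O(\eta),\qquad \mathbb E\varphi_{ds}=\lambda^{-7}\,\mathbb EN_C^{ds}\pm O(\eta).$$
This gives (D1) for $un$ and $ds$. Together with (6) and (8), it gives (D2).

*Test 2 without $os$.* In the main stage, the solution $B=B_2$ is never replaced. Indeed, $B_1$ is dominated, $B_3$ is not a state, and increments of $C$ keep $c\ge1$. Let $\Delta_j$ be the value of $\gamma_1(B)-\gamma_1(A)$ after $j$ iterations of this stage. Then $N_B-N_A=\Delta_\tau-\Delta_0$ and $|\Delta_0|\le\sigma$.

The mechanism $ds$ selects $B$ only if $\Delta_j\le0$, and $A$ only if $\Delta_j\ge0$. It therefore increases $\Delta_j^2$ by at most 1. The mechanism $un$ increases $\Delta_j^2$ by $2/3$ in expectation. Thus $\Delta_j^2-j$, stopped at $\tau$, is a supermartingale.

By optional stopping and Fatou's lemma, the expectation of $\Delta_\tau^2$, given the start of the stage, is at most $\Delta_0^2+\lambda^7$. Hence
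$$\mathbb E|N_B-N_A|\le2\,\mathbb E\sigma+\lambda^{7/2}=O(\lambda^6).$$
By (4), this proves (D1) for $os$.

*Test 2 with $\theta\in\Theta_+$.* Since $A$ inherits $\gamma_2$ from $I$, we have $\gamma_2(A)\ge\sigma_0$. Also $\gamma_2(C)\le\tau$. So $os$ never selects $A$ in the main stage unless $\sigma_0\le\tau$. The probability that $A$ is created within $j$ iterations at $I$ is at most $j\lambda^{-8}$. Therefore
$$\mathbb EN_A^{os}\le\sum_j j\cdot j\lambda^{-8}\cdot\Pr(\tau=j\mid\tau>0)\le2\lambda^6. \tag{9}$$

The number of selections of $B$ by $un$ minus that of $C$ by $un$ is a martingale during the main stage. Let $M$ be its largest absolute value. Doob's $L^2$ inequality gives $\mathbb EM\le2\lambda^{7/2}$.

Just before the last selection of $C$ by $os$, we have $\gamma_2(C)\le\gamma_2(B)$. Counting the contributions to these two counters gives
$$N_C^{os}\le N_B^{os}+N_B^{ds}+\sigma+M+1,$$
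which also holds if there is no such selection. By (8), $\mathbb EN_C^{os}\le\mathbb EN_B^{os}+O(\eta\lambda^7)$. Then (6) and (9) give $\mathbb EN_B^{os}\ge\theta_{os}\lambda^7/2-O(\eta\lambda^7)$. Finally, by (4), (5), (8) and (9),
$$\mathbb E\varphi_{os}\ge\lambda^{-7}\,\mathbb E\big[N_B^{os}-N_A^{os}-N_A^{ds}\big]-O(1/\lambda)\ge\theta_{os}/2-O(\eta).$$
This proves (D2) for $os$. □

## 6 Detecting Mutation Operators and Acceptance Strategies

In tests 3 and 4 the population has one member, so selection plays no role. Test 3 records the size of the increment that ends it. Test 4 records whether a tie was accepted before the exit. In both tests, $I$ is reached with probability $1-O(\lambda^{-4})$, and the outcome is $\bot$ with probability $O(\lambda^{-2})$.

**Lemma 6.** *All mutation operators and both acceptance strategies are detected.*

*Proof.* In test 3, let $N^h$ count the iterations at $I$ that use operator $h$. For $r\le k$,
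$$\Pr(3,r)=\lambda^{-7}\big(\mathbb EN^{r\text{-bit}}+\beta_r\,\mathbb EN^{bw}\big),\qquad \Pr(3,k+1)=\lambda^{-7}\beta_{k+1}\,\mathbb EN^{bw}.$$
Thus $\mathbb E\varphi_h=\lambda^{-7}\,\mathbb EN^h$ for every operator $h$. This is zero if $h$ is never used, and equals $\theta_h(1-O(\lambda^{-2}))$ for a constant mixture.

In test 4, a strategy without $el$ never accepts $I'$, so $\mathbb E\varphi_{el}=0$. Now suppose that each tie is accepted with conditional probability $q$. At $I$, the registers $t$ and $u$ have equal rates. Hence $I'$ is reached with probability $q\Pr(4,I)$, after which the outcome is $(4,I')$ or $\bot$. It follows that
$$\Pr(4,I)=\frac1{1+q}-O(\lambda^{-2}),\qquad \Pr(4,I')=\frac q{1+q}-O(\lambda^{-2}).$$
A strategy without $st$ has $q=1$, which gives (D1) for $st$. Taking $q=\theta_{el}$ gives (D2) for both acceptance strategies. □

## 7 Mixing All Three Components

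We first show that the final tally is concentrated, and then translate passing and failing into running times. Both lemmas hold for any choice of passing stations.

**Lemma 7.** *In a truncated run with a good start, each of the following holds with probability $1-e^{-\omega(n)}$.*

*(a) If the strategy never uses $h$, the run does not reach a final station $s$ with $\Phi_h(s)>\varepsilon$.*

*(b) For $\theta\in\Theta_+$, the run reaches a final station $s$ with $|\Phi_h(s)-m_h(\theta)|\le\varepsilon$ for all $h\ne os$, and with $\Phi_{os}(s)\ge m_{os}(\theta)-\varepsilon$.*

*Proof.* If the run reaches a final station $s$, then $N\Phi_h(s)=\sum_{i<4N}\varphi_h(o_i)$ by Lemma 1. In (b), it does so almost surely by Lemmas 1 and 2.

Let $\mu_i$ be the expectation of $\varphi_h(o_i)$ given the history up to the start of round $i$, with $\mu_i=0$ if the round never starts. Only the $N$ rounds that run the test of $h$ contribute, and $\varphi_h(\bot)=0$. For these rounds, Lemmas 4–6 give $\mu_i\le O(\eta)$ in (a). In (b), they give $\mu_i=m_h(\theta)\pm O(\eta)$, with only the lower bound for $os$.

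The differences $\varphi_h(o_i)-\mu_i$ are bounded martingale differences. By Azuma's inequality, their sum exceeds $N\varepsilon/2$ in absolute value with probability at most $2e^{-\Omega(N\varepsilon^2)}=e^{-\Omega(n\sqrt{\ln n})}$. Since $\eta=o(\varepsilon)$, both claims follow. □

**Lemma 8.** *(a) If the truncated run of a strategy from a good start reaches a passing station with probability $e^{-\omega(n)}$, then $\Pr(T\le e^{n/200})\le e^{-n/300}$.*

*(b) If the truncated run of $\theta\in\Theta_+$ from a good start reaches a failing station with probability $e^{-\omega(n)}$, then $\mathbb ET=O(n^2\log^2n)$.*

*Proof.* (a) Consider a run with a good start in which no mutation flips $D$ or more bits and no passing station is reached. By Lemma 1, the first goal point must be created by flipping the first $d>k$ bits of $Q$. In one iteration this has probability at most $n^{-d}\le ne^{-n/100}$. A union bound gives
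$$\Pr(T\le e^{n/200})\le e^{-n/50}+e^{-\omega(n)}+e^{n/200}\Big(\frac1{D!}+ne^{-n/100}\Big)\le e^{-n/300}.$$

(b) By Lemma 2, the actual run reaches some $x_s$ or the goal in expected time $O(n^2\log^2n)$. It differs from the truncated run by then with probability at most $O(n^2\log^2n)/D!=e^{-\omega(n)}$.

The points $x_s$ have pairwise distance at least $D$. From a passing $x_s$, the goal is reached with probability $\Omega(1/n)$ per iteration. So this point is left in expected time $O(n)$, and it is left for another $x_{s'}$ with probability $e^{-\omega(n)}$.

Altogether, the run visits a failing $x_s$ or a second point $x_{s'}$ with probability at most $2e^{-n/50}$. From every $x_s$, the goal is reached with probability at least $\theta_{bw}n^{-d}/e$ per iteration. Since $n^d\le e^{n/100}$, this case contributes $o(1)$ to the expectation.

Once a goal point is found, flipping the last bit of $Q$ gives the other Pareto optimal vector. This takes expected time $O(n)$. □

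*Proof of Theorem 1.* Every passing station has $\Phi_h>\varepsilon$. The claim follows from Lemmas 7(a) and 8(a). □

*Proof of Theorem 2.* For each $h\in H_0$, the target $m_h(\theta)$ is a positive constant, and thus exceeds $2\varepsilon$ for large $n$. By Lemma 7(b), the final station is passing with probability $1-e^{-\omega(n)}$. The claim follows from Lemma 8(b). □

## 8 Choosing the Mixing Probabilities

In Theorem 2, the values of the positive probabilities do not matter. On other functions, the choice of the mixed strategy is known to be important [10,14]. Theorem 3 describes exactly how the efficient mixtures in $\Theta_+$ can be arranged when all other constant mixtures are exponentially slow. The proof changes only the passing stations.

Recall that a set is $F_\sigma$ if it is a countable union of closed sets, and $G_\delta$ if its complement is $F_\sigma$.

**Theorem 3.** *For $S\subseteq\Theta_+$, the following are equivalent.*

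*(i) There is a sequence of bi-objective pseudo-Boolean functions on which every $\theta\in S$ has polynomial expected running time, and every $\theta\in\Theta\setminus S$ has running time $2^{\Omega(n)}$ with probability $1-o(1)$.*

*(ii) The set $S$ is both $F_\sigma$ and $G_\delta$ in $\Theta$.*

*If (ii) holds, the functions can be chosen so that $\mathbb ET=O(n^2\log^2n)$ for each $\theta\in S$, and $\Pr(T\le e^{n/200})\le e^{-n/300}$ for each $\theta\in\Theta\setminus S$ and all $n\ge n_0(\theta)$.*

*Proof.* Assume (i), and let $p_n(\theta)=\Pr(T\le2^{\sqrt n})$. This is a sum over finitely many histories, so it is a polynomial in $\theta$. It tends to 1 on $S$ by Markov's inequality, and to 0 outside $S$. Therefore
$$S=\bigcup_j\bigcap_{n\ge j}\{p_n\ge1/2\},\qquad \Theta\setminus S=\bigcup_j\bigcap_{n\ge j}\{p_n\le1/2\},$$
which proves (ii).

Assume (ii). Cover $\Theta$ by closed sets $S_1,S_2,\dots$, each contained in $S$ or disjoint from it. The map $m=(m_h)_{h\ne os}$ is continuous on $\Theta$. It is also injective, since $m_{el}$ determines $\theta_{el}$ and $\theta_{os}=1-\theta_{un}-\theta_{ds}$.

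For a final station $s$, let $j(s)$ be the least $j$ such that $(\Phi_h(s))_{h\ne os}$ is within distance $\varepsilon$ of $m(S_j)$ in the maximum norm. Declare $s$ passing if and only if $\Phi_{bw}(s)>\varepsilon$, $\Phi_{el}(s)>\varepsilon$, $j(s)$ exists and $S_{j(s)}\subseteq S$.

If $\theta\notin\Theta_+$, then $\theta$ omits $bw$ or $el$. Lemmas 7(a) and 8(a) give the lower bound.

Let $\theta\in\Theta_+$, and let $j_0$ be the least index with $\theta\in S_{j_0}$. The finitely many compact sets $m(S_j)$ with $j<j_0$ do not contain $m(\theta)$. For large $n$, their distances from $m(\theta)$ exceed $2\varepsilon$, and so do $m_{bw}(\theta)$ and $m_{el}(\theta)$.

By Lemma 7(b), with probability $1-e^{-\omega(n)}$ the final station satisfies $j(s)=j_0$ and $\Phi_{bw}(s),\Phi_{el}(s)>\varepsilon$. It is then passing exactly when $\theta\in S$. Lemma 8 gives both bounds. □

Every subset of $\Theta_+$ that is a finite Boolean combination of closed sets satisfies (ii). For example, any single $\theta\in\Theta_+$ can be the only efficient constant mixture, or the only inefficient one in $\Theta_+$. The theorem cannot extend unchanged to all subsets of $\Theta$. When $\theta_{el}=0$, the two counters coincide, and no function distinguishes $ds$ from $os$.

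## 9 Conclusion

This paper studies GSEMO with a pool of $k+6$ selection, mutation and acceptance heuristics. On one constructed bi-objective function, uniform random mixing takes expected time $O(n^2\log^2n)$, while removing any single heuristic makes every strategy exponentially slow. Thus adaptive control cannot in general replace any heuristic of this pool. For constant mixtures that include bit-wise mutation and elitist acceptance, the only restriction on such separations is a topological one. It remains open whether a natural combinatorial problem can need mixing in all three components.
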